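\documentclass[11pt]{article}
\usepackage{amsmath, amsthm, amsfonts, amssymb, fullpage, indentfirst, cite}
\theoremstyle{plain}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\HR}{{}^*\mathbb{R}}
\DeclareMathOperator{\st}{st}

\begin{document}

\title{\Large\bf The Number of Real-Number Transmissions Needed for\\ Deterministic Scalar Convex Consensus Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nodes that minimize a sum of convex functions without exchanging the functions must exchange numbers instead. With the Pairwise Bisectioning (PB) algorithm of Lu, Tang, Regier, and Bow, two nodes divide their disagreement by $2^R$ using at most $R+4$ real numbers. This paper studies how many are needed. We consider deterministic algorithms with which $N$ nodes, holding arbitrary strictly convex, continuously differentiable functions with minimizers in $(0,1)$, all find the minimizer of the sum to within $2^{-R-1}$. For semialgebraic algorithms, $\lfloor N/2\rfloor R$ real numbers are necessary in the worst case, even if any bounded number of one-bit signals is free. A new broadcast algorithm, {\em Staggered Bisectioning}, uses at most $N+(N/2+8\sqrt N)R$, which asymptotically meets this bound and halves the cost of bisection. If messages are arbitrary continuous functionals of the sender's function and all are counted, then $(0.415N-1.42)R$ are necessary, and for two nodes the optimum is exactly $R+1$. In particular, the number of reals sent in an iteration of PB is within an additive constant of the least possible for a semialgebraic algorithm with the same guarantee.
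\end{abstract}

\section{Introduction}\label{sec:intro}

Let each node $i$ of an $N$-node network hold a convex function $f_i$ of one real variable, and let the common task of the nodes be to locate
\begin{align}
x^*=\operatorname*{arg\,min}_x\sum_{i=1}^Nf_i(x).\label{eq:prob}
\end{align}
Lu, Tang, Regier, and Bow \cite{LTRB} gave two gossip algorithms for this task. In Pairwise Equalizing, a node hands its whole function to a neighbor. In {\em Pairwise Bisectioning} (PB), the functions stay where they are. Two neighbors run $R$ rounds of bisection and thereby divide the gap between their estimates by at least $2^R$, at a cost of $R+3$ or $R+4$ real numbers and some LEFT/RIGHT signals. This guarantee involves no Lipschitz constant and no modulus of convexity. We ask whether it can be had for less, and what such a guarantee costs a whole network.

Lower bounds are known for several related problems. Each kind, however, has a limitation that keeps it from answering these questions:
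\begin{enumerate}
\renewcommand{\theenumi}{L\arabic{enumi}}\itemsep-\parsep
\item {\em Counting bits}: The bounds in \cite{TL87, AK20} count bits and already hold for quadratic functions. Scalar quadratic problems can be solved exactly with $O(N)$ real numbers, so these arguments do not extend to real-number transmissions.
\item {\em Prescribed operations}: Bisection is optimal for finding a zero of one function from adaptively chosen linear measurements \cite{Sik82}. The round bounds in \cite{AS15, Sca17} restrict how iterates are formed and use high-dimensional functions. A node that knows all of $f_i$ can compute far more general messages.
\item {\em Exact tasks}: The bounds for real-valued messages in \cite{Abe80, LT91, Gri07, Bla26} concern exact tasks, such as evaluating a function or recognizing a set. Approximation can be much cheaper. Krieg, Novak, and Ullrich \cite{KNU} showed that $\lceil\log_2m\rceil+1$ adaptive continuous measurements determine a vector in $\mathbb{R}^m$ to any prescribed precision; see \cite{Ull26} for a Borsuk--Ulam theorem in that setting. Thus $t$ messages can describe $f_i'$ very accurately at $2^{t-1}$ points.
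\end{enumerate}

In this paper, we bound the worst-case number of real numbers that a deterministic algorithm must transmit so that every node knows $x^*\in(0,1)$ to within $2^{-R-1}$, under the assumptions of \cite{LTRB} on the $f_i$'s. Some restriction on messages is unavoidable, because one real number can encode a whole continuous function. We treat two restrictions separately. {\em Semialgebraic} algorithms, which include PB, may be discontinuous and may send a bounded number of one-bit signals for free, as in the accounting of \cite{LTRB}. {\em Continuous} algorithms may send any continuous functionals, including those of \cite{KNU}, but pay for every message. When every message is heard by all nodes, the results are as follows:
\begin{center}
\begin{tabular}{l|c|c|c}
& Optimum for $N=2$ & Lower bound & Upper bound\\ \hline
Semialgebraic & $R$ & $\lfloor N/2\rfloor R$ & $N+(N/2+8\sqrt N)R$\\
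Continuous & $R+1$ & $((N-1)\log_2\frac43-1)R$ & $N+(N/2+8\sqrt N)R$
\end{tabular}
\end{center}

Three conclusions follow. First, no semialgebraic algorithm achieves the guarantee of one PB iteration with more than five fewer real numbers. Second, bisection is not optimal for large broadcast networks: half of its transmissions can be saved, and for semialgebraic algorithms asymptotically no more. Third, the lower bounds hold for every topology, so the cost in both classes is $\Theta(NR)$ on every fixed connected graph. The main difficulty is the factor $N$ in the continuous bound. In view of L3, it requires showing that most nodes must keep transmitting even if they use their early messages to describe their functions at fine scales.

\section{Problem Formulation}\label{sec:probform}

Let $\mathcal{V}=\{1,\ldots,N\}$ with $N\ge2$, and let node $i\in\mathcal{V}$ hold $f_i:(0,1)\to\mathbb{R}$. We adopt the hypothesis of \cite{LTRB}, with the domain normalized:

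\begin{assumption}\label{asm:f}
Every $f_i$ is strictly convex, is of class $C^1$, and attains its minimum in $(0,1)$.
\end{assumption}

Then $F=\sum_if_i$ has a unique minimizer $x^*$, and $F'(x^*)=0$ \cite[Proposition~1]{LTRB}. We will use the following one-sided form of \cite[Lemma~1]{LTRB}:

\begin{lemma}\label{lem:side}
Suppose Assumption~\ref{asm:f} holds and $z_1,\ldots,z_N\in(0,1)$. If $\sum_if_i'(z_i)\ge0$, then $x^*\le\max_iz_i$. If $\sum_if_i'(z_i)\le0$, then $x^*\ge\min_iz_i$.
\end{lemma}

\begin{proof}
We have $F'(\min_iz_i)\le\sum_if_i'(z_i)\le F'(\max_iz_i)$, and $F'$ is strictly increasing.
\end{proof}

An {\em algorithm} is a deterministic procedure that sends one message at a time. The {\em transcript} is the list of messages sent so far. It determines whether the algorithm stops and, if not, which node transmits next and whether the message is a real number or a one-bit {\em signal}. The value of the message is a function of the transcript and of the sender's $f_i$. The total number of messages must be bounded independently of the $f_i$'s. At the end, each node $i$ computes an estimate $\hat{x}_i$ from the transcript and $f_i$ in any way. For an integer $R\ge1$, the algorithm is {\em $R$-accurate} if
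\begin{align*}
|\hat{x}_i-x^*|\le2^{-R-1},\quad\forall i\in\mathcal{V},
\end{align*}
whenever Assumption~\ref{asm:f} holds. Its {\em cost} is the worst-case number of real numbers sent.

In this model, every node hears every message. A gossip algorithm run for a fixed number of steps on a given schedule is a special case, in which nodes ignore the messages not addressed to them. Lower bounds therefore apply to any fixed or time-varying topology.

Each of our lower bounds uses one of the next two assumptions. Recall that a set is semialgebraic if it is a finite Boolean combination of polynomial inequalities, and that a function is semialgebraic if its graph is.

\begin{assumption}[Semialgebraic algorithm]\label{asm:alg}
Fix finitely many knots, and consider the $f_i$'s that vanish at $\frac12$ and have piecewise linear derivatives with these knots. On these inputs, the rules that give the next sender, the message type, the message value, and the stopping decision are semialgebraic in the transcript and in the values of the sender's derivative at the knots.
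\end{assumption}

\begin{assumption}[Continuous algorithm]\label{asm:con}
All messages are real numbers. For each fixed transcript, the next message is continuous in the sender's $f_i$, with respect to uniform convergence of $f_i$ and $f_i'$.
\end{assumption}

Assumption~\ref{asm:alg} holds if the nodes perform a bounded number of arithmetic operations, comparisons, root extractions, minimizations of $f_i$, and evaluations of $f_i$, $f_i'$, and $(f_i')^{-1}$. It therefore holds for PB. Assumption~\ref{asm:con} places no limit on local computation and allows any dependence on the transcript. PB satisfies it if each signal is replaced by the real number whose sign it reports.

Our goal is to find the least cost of an $R$-accurate algorithm under each assumption.

\section{Staggered Bisectioning}\label{sec:SB}

In ordinary bisection, all derivatives are evaluated at the midpoint of the current bracket. For $N=2$, this costs $R$: one node sends its derivative and the other replies with a signal. Without signals, it costs $NR$ by broadcast. On any fixed connected graph it costs $2(N-1)R$, by passing partial sums up a spanning tree and the total back down.

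Lemma~\ref{lem:side} shows that the derivatives need not be evaluated at the same point, so old values can be reused, much as in Fibonacci search \cite{Kie53}. For two nodes, this removes the signals at the price of one more real number:

\begin{algorithm}[Alternating Bisectioning]\label{alg:AB}\ \\
{\em Initialization}:
\begin{enumerate}\itemsep0pt
\item Set $z_1=\frac12$. Node $1$ transmits $y_1=f_1'(z_1)$.
\end{enumerate}
{\em Operation}: For $t=1,\ldots,R$:
\begin{enumerate}\itemsep0pt\setcounter{enumi}{1}
\item The node $j$ that did not send the last message finds the minimizer $z_{t+1}$ of $f_j(x)+y_tx$ over $|x-z_t|\le2^{-t-1}$, sets $y_{t+1}=f_j'(z_{t+1})$, and transmits $(z_t-z_{t+1})+(y_t+y_{t+1})$.
\end{enumerate}
Both nodes output $z_{R+1}$.\hfill$\blacksquare$
\end{algorithm}

\begin{proposition}\label{pro:AB}
For $N=2$, Algorithm~\ref{alg:AB} is $R$-accurate, has cost $R+1$, and satisfies Assumptions~\ref{asm:alg} and~\ref{asm:con}.
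\end{proposition}

\begin{proof}
All the intervals in Step~2 lie in $(0,1)$. If $y_t+y_{t+1}>0$, then $z_t-z_{t+1}=2^{-t-1}$, and if $y_t+y_{t+1}<0$, then $z_t-z_{t+1}=-2^{-t-1}$. Hence $z_t-z_{t+1}$ is the projection of the message onto $[-2^{-t-1},2^{-t-1}]$, and the receiver recovers both $z_{t+1}$ and $y_{t+1}$. The minimizer is unique, so it is continuous in $f_j$; it is also semialgebraic on the inputs in Assumption~\ref{asm:alg}.

We show by induction that $|x^*-z_t|\le2^{-t}$, using Lemma~\ref{lem:side}. If $y_t+y_{t+1}=0$, then $x^*$ lies between $z_t$ and $z_{t+1}$. If $y_t+y_{t+1}>0$, then $x^*\in[z_t-2^{-t},z_t]$, an interval with midpoint $z_{t+1}$. The remaining case is symmetric.
\end{proof}

For large $N$, we spread the nodes over the bracket. Each sign test then trims one end of the bracket, and only the nodes near that end have to move. We place the nodes with a density inversely proportional to the distance from the farther end. Trimming can only increase this density, so all other nodes can stay where they are.

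To make this precise, let $N>16$, let $K$ be the power of two with $\sqrt N\le K<2\sqrt N$, and let $M=(N-2K)/(2\ln2)>0$. A {\em cell} is a dyadic interval $[a2^{-l},(a+1)2^{-l})$. A {\em bracket} is a row of $n$ consecutive cells of equal length, numbered $1,\ldots,n$, where $K\le n\le2K$. Consider the van der Corput sequence $0,\frac12,\frac14,\frac34,\frac18,\frac58,\ldots$, obtained by reversing the binary digits of $0,1,2,\ldots$; its terms in any cell alternate between the two halves of that cell. For $2\le j\le n-1$, the {\em sites} of cell $j$ are the first $\lceil M/e_j\rceil$ terms that lie in it, where $e_j=\max\{j,n+1-j\}$. The two end cells have no sites. Let $s_n$ be the total number of sites.

\begin{lemma}\label{lem:sites}
(a) If $K<n\le2K$, removing an end cell destroys exactly $\lceil M/(n-1)\rceil$ sites, and $s_{n-1}\le s_n$. (b) If $n=K$, halving every cell destroys no site. (c) $s_{2K}\le N$ and $s_K\ge N-2K-4M/K$.
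\end{lemma}

\begin{proof}
(a) The new end cell loses its $\lceil M/(n-1)\rceil$ sites. For every other remaining cell, $e_j$ does not increase, so its sites persist. The multiset $\{e_2,\ldots,e_{n-1}\}$ loses two copies of $n-1$ and gains one copy of $\lceil n/2\rceil$. Thus $s_{n-1}-s_n=\lceil M/\lceil n/2\rceil\rceil-2\lceil M/(n-1)\rceil\le0$.

(b) Each half of cell $j$ inherits an initial segment of its own terms, of length at most $\lceil M/(2e_j)\rceil$. Its new value of $e$ is at most $2e_j$.

(c) We have $s_{2K}\le2K+2M\sum_{j=K+1}^{2K-1}\frac1j\le2K+2M\ln2=N$ and $s_K\ge2M\sum_{j=K/2+1}^{K-1}\frac1j\ge2M\ln\frac{2}{1+2/K}\ge2M\ln2-4M/K$.
\end{proof}

In the following algorithm, nodes are assigned to positions by a fixed rule, such as the order of their indices. A node that is placed at, or moved to, a position $z_i$ transmits $f_i'(z_i)$.

\begin{algorithm}[Staggered Bisectioning]\label{alg:SB}\ \\
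{\em Initialization}:
\begin{enumerate}\itemsep0pt
\item Divide $[0,1)$ into $2K$ cells and set $c=\frac12$. Place one node at each site. Place the other nodes, called {\em spare}, at $c$.
\end{enumerate}
{\em Operation}: Repeat Steps~2 and~3 $R$ times:
\begin{enumerate}\itemsep0pt\setcounter{enumi}{1}
\item Do the following $K$ times. Remove the rightmost cell if $\sum_if_i'(z_i)\ge0$, and the leftmost cell otherwise. Move the nodes whose sites were destroyed to the newly created sites. Those left over become spare and move to $c$.
\item Halve every cell and reset $c$ to the midpoint of the bracket. Move spare nodes to the newly created sites, and move the remaining spare nodes to $c$.
\end{enumerate}
Every node outputs $c$.\hfill$\blacksquare$
\end{algorithm}

\begin{theorem}\label{thm:SB}
For $N>16$, Algorithm~\ref{alg:SB} is $R$-accurate, satisfies Assumptions~\ref{asm:alg} and~\ref{asm:con}, and has cost at most $N+(N/2+8\sqrt N)R$. For $N\le16$, ordinary bisection meets the same bound.
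\end{theorem}

\begin{proof}
By Lemma~\ref{lem:sites}, there are always enough nodes to fill the new sites. Before any test in Step~2, at most $K-1$ cells have been removed since $c$ was set. Hence $c$, like every site, lies in the closure of the union of the cells $2,\ldots,n-1$. By Lemma~\ref{lem:side}, the closure of the bracket therefore always contains $x^*$. Each execution of Step~2 halves the bracket, which proves accuracy. Every message is a value of $f_i'$ at a point determined by sign tests on the transcript, so both assumptions hold.

Step~1 costs $N$. Step~2 costs $\sum_{j=K}^{2K-1}\lceil M/j\rceil\le K+M/K+M\ln2=N/2+M/K$. Step~3 costs at most $N-s_K\le2K+4M/K$. Finally, $2K+5M/K\le8\sqrt N$.
\end{proof}

\section{Lower Bounds}\label{sec:LB}

Both lower bounds use one family of functions, whose derivatives have an adjustable offset on every dyadic interval. The offsets become much smaller at each finer scale.

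Let $\T$ be the set of words of length at most $R$ over $\{-1,+1\}$, including the empty word $\varnothing$. For $J\in\T$, write $|J|$ for its length, $Jb$ for $J$ followed by the letter $b$ (abbreviated $J-$ and $J+$), and $\T_J$ for the set of words in $\T$ that begin with $J$. To a word $L=b_1\cdots b_R$ of full length, attach the point $x_L=\frac12+\sum_{l=1}^Rb_l2^{-l-1}$.

Let $0<\eta\le\frac1{4N}$ and $Q=[-1,1]^{\T}$. For $\xi\in Q$, define $f_\xi$ by $f_\xi(\frac12)=0$ and
\begin{align}
f_\xi'(0)=-2,\qquad f_\xi'(x_L)=\xi_\varnothing+\sum_{l=1}^R\eta^l(2b_l+\xi_{b_1\cdots b_l}),\qquad f_\xi'(1)=2,\label{eq:family}
\end{align}
with $f_\xi'$ linear between consecutive knots. A {\em profile} $(\xi_1,\ldots,\xi_N)\in Q^N$ gives node $i$ the function $f_{\xi_i}$. For a profile, define
\begin{align}
S_\varnothing=\sum_i\xi_{i,\varnothing},\qquad S_{Jb}=\frac{S_J}{\eta}+2Nb+\sum_i\xi_{i,Jb}.\label{eq:S}
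\end{align}
Note that $S_J-\sum_i\xi_{i,J}$ depends only on the coordinates indexed by proper prefixes of $J$.

\begin{lemma}\label{lem:fool}
Every $f_\xi$ satisfies Assumption~\ref{asm:f}. Moreover, let $|J|<R$, and suppose two profiles differ at only one node, produce the same complete transcript, and have $S_J=4N\eta$ and $S_J=-4N\eta$, respectively. Then the algorithm is not $R$-accurate.
\end{lemma}

\begin{proof}
If $x_L<x_{L'}$ and the two words first differ in position $l$, then $f_\xi'(x_{L'})-f_\xi'(x_L)\ge\eta^l(2-\frac{6\eta}{1-\eta})>0$. Also, $|f_\xi'(x_L)|\le1+\frac{3\eta}{1-\eta}<2$. Thus $f_\xi'$ increases strictly from $-2$ to $2$.

If $L$ begins with $J$, then \eqref{eq:family} and \eqref{eq:S} give $|\eta^{-|J|}F'(x_L)-S_J|\le\frac{3N\eta}{1-\eta}<4N\eta$. So $x^*$ lies strictly to the left of all these $x_L$ for the first profile, and strictly to their right for the second. The two minimizers are more than $2^{-|J|}-2^{-R}\ge2^{-R}$ apart. A node whose function is the same in both profiles gives the same output for both, and so fails on one of them.
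\end{proof}

To use Lemma~\ref{lem:fool}, an adversary walks down $\T$ while keeping $S_J$ near zero. By \eqref{eq:S}, a single node whose offset $\xi_{i,J}$ is still undetermined is enough to make either $S_{J-}$ or $S_{J+}$ vanish. The adversary can therefore wait until about $N$ numbers have been revealed about $\T_J$, and then move to the half about which less is known. At most about $N/2$ of these numbers remain useful there, so about $N/2$ new ones are needed for each step.

The work lies in measuring how much is known when the messages are not derivative values. For semialgebraic algorithms, we do so by a transcendence degree:

\begin{theorem}\label{thm:alg}
Let $N\ge2$ and $R\ge1$. Every $R$-accurate algorithm satisfying Assumption~\ref{asm:alg} has cost at least $\lfloor N/2\rfloor R$.
\end{theorem}

\begin{proof}
See Appendix~\ref{ssec:alg}.
\end{proof}

By Theorems~\ref{thm:SB} and~\ref{thm:alg}, the least cost under Assumption~\ref{asm:alg} is $(\frac12+o(1))NR$ as $N,R\to\infty$. For $N=2$, it is exactly $R$.

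Under Assumption~\ref{asm:con}, such a count is unavailable because of L3. We instead construct, for every word $J$, a measure of how much freedom a subset of $Q$ leaves on $\T_J$. The adversary can answer any continuous message so that this measure at most halves, while each step down $\T$ restores a constant factor for all but one node.

\begin{theorem}\label{thm:con}
Let $N\ge2$ and $R\ge1$. Every $R$-accurate algorithm satisfying Assumption~\ref{asm:con} has cost at least
\begin{align*}
1+R\max\bigl\{1,\;(N-1)\log_2\tfrac43-1\bigr\}.
\end{align*}
\end{theorem}

\begin{proof}
See Appendix~\ref{ssec:con}.
\end{proof}

For $N=2$, this shows that Algorithm~\ref{alg:AB} is exactly optimal. For every $N$, the bound exceeds $NR/6$, so bisection along a spanning tree is optimal up to a constant factor on every fixed connected graph. We can now return to the guarantee of PB:

\begin{corollary}\label{cor:PB}
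Let $N=2$ and $R\ge2$, and let $x_i^*$ be the minimizer of $f_i$. Suppose that, whenever Assumption~\ref{asm:f} holds, an algorithm produces estimates in $(0,1)$ with
\begin{align*}
f_1'(\hat{x}_1)+f_2'(\hat{x}_2)=0,\qquad|\hat{x}_1-\hat{x}_2|\le2^{-R}|x_1^*-x_2^*|,
\end{align*}
as the first iteration of PB does at a cost of at most $R+4$. Then its cost is at least $R-1$ under Assumption~\ref{asm:alg}, and at least $R$ under Assumption~\ref{asm:con}.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:side}, $x^*$ lies between $\hat{x}_1$ and $\hat{x}_2$, so the algorithm is $(R-1)$-accurate.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that deterministic semialgebraic or continuous algorithms need $\Theta(NR)$ real-number transmissions in the worst case to locate a scalar optimal consensus to within $2^{-R-1}$. For two nodes the exact costs are $R$ and $R+1$, which leaves only an additive constant to be saved in an iteration of PB. For large broadcast networks, staggering the evaluation points halves the cost of bisection, and this is asymptotically optimal among semialgebraic algorithms. We have not determined the leading constant for continuous algorithms; it lies between $\log_2\frac43\approx0.415$ and $\frac12$. Our hard functions are very flat near $x^*$, as the assumptions of \cite{LTRB} permit. The bounds do not cover a fixed condition number, or randomized algorithms that may err.

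\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:alg}}\label{ssec:alg}

We run the algorithm with an infinitesimal $\eta$. Infinitesimal inputs were used for real communication lower bounds by Grigoriev \cite{Gri07}.

Let $\HR$ be an ultrapower of $\mathbb{R}$ by a nonprincipal ultrafilter on $\mathbb{N}$. It is a real closed field, and we use three standard facts about it \cite{CK90, BCR98}:
\begin{itemize}\itemsep0pt
\item {\em Transfer}: A first-order statement about ordered fields, with real parameters, holds in $\HR$ if and only if it holds in $\mathbb{R}$.
\item {\em Saturation}: Countably many polynomial sign conditions over $\HR$ in finitely many variables have a common solution if every finite subfamily does.
\item {\em Tarski--Seidenberg}: If a set is defined by finitely many sign conditions over a real closed subfield $\F$, its projection onto a coordinate axis is a finite union of points of $\F$ and intervals with endpoints in $\F\cup\{\pm\infty\}$.
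\end{itemize}
An element $u\in\HR$ is {\em finite} if $|u|$ is bounded by an integer. Its standard part $\st(u)$ is then the real number that differs from it by an infinitesimal. For a countable real closed subfield $\F$, let $\st\F\subset\mathbb{R}$ be the field of standard parts of its finite elements, and let $\F\langle y\rangle$ be the real closure of $\F(y)$ in $\HR$. Part~(a) of the next lemma is a case of Abhyankar's inequality in valuation theory.

\begin{lemma}\label{lem:field}
(a) $\st(\F\langle y\rangle)$ has transcendence degree at most one over $\st\F$.

(b) Let $\xi\in(\HR)^{\T}$ have finite coordinates, let $\st(\xi_J)\notin\st\F$, and let $v-\xi_J$ be infinitesimal. Then there is $\xi'$ with $\xi_J'=v$ such that every polynomial over $\F$ has the same sign at $\xi'$ as at $\xi$. In particular, $\st(\xi')=\st(\xi)$, and the coordinates of $\xi$ that lie in $\F$ are unchanged.
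\end{lemma}

\begin{proof}
(a) Any two finite elements of $\F\langle y\rangle$ satisfy a nonzero polynomial relation over $\F$. Divide it by a coefficient of largest absolute value and take standard parts. This gives a nonzero relation over $\st\F$.

(b) Take finitely many sign conditions over $\F$ that $\xi$ satisfies, and project their solution set onto coordinate $J$. The projection contains $\xi_J$. It also contains $v$, because no element of $\F$ is infinitesimally close to $\xi_J$. Saturation gives $\xi'$. The last assertion follows by comparing coordinates with elements of $\F\supset\mathbb{Q}$.
\end{proof}

Suppose an algorithm satisfies Assumption~\ref{asm:alg} and has cost less than $\lfloor N/2\rfloor R$. On the family \eqref{eq:family}, it is described by finitely many polynomials. By transfer, it runs on profiles over $\HR$ with the same bound on its cost. Let $\eta>0$ be infinitesimal, and let $\F_0$ be a countable real closed field containing $\eta$ and the coefficients of these polynomials.

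Choose real numbers $\tau_{i,J}\in(-1,1)$, for $i\in\mathcal{V}$ and $J\in\T$, such that $\sum_i\tau_{i,\varnothing}=0$ and all of them other than $\tau_{1,\varnothing}$ are algebraically independent over $\st\F_0$. Define
\begin{align*}
D(J,\F)=N|\T_J|-\operatorname{trdeg}\bigl(\{\tau_{i,I}:i\in\mathcal{V},\,I\in\T_J\}\big/\st\F\bigr).
\end{align*}
By Lemma~\ref{lem:field}(a), adjoining one element to $\F$ raises $D(J,\F)$ by at most one. Since transcendence degree is subadditive, for $|J|<R$ we have
\begin{align}
D(J,\F)\ge N+D(J-,\F)+D(J+,\F)\quad\text{if $\tau_{i,J}\in\st\F$ for all $i$}.\label{eq:split}
\end{align}

The adversary maintains a word $J$, a countable real closed field $\F\supset\F_0$, and a profile such that:
\begin{enumerate}\itemsep0pt
\renewcommand{\theenumi}{\roman{enumi}}\renewcommand{\labelenumi}{(\theenumi)}
\item the profile produces the transcript so far, and $\st(\xi_i)=\tau_i$ for all $i$;
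\item $\F$ contains the transcript and every $\xi_{i,I}$ for which $I$ is a proper prefix of $J$;
\item $S_J$ is zero or infinitesimal;
\item $D(J,\F)\le N-1$.
\end{enumerate}
It starts with $J=\varnothing$, $\F=\F_0$, and $\xi_i=\tau_i$, for which $D=1$. By (i)--(iii), $\sum_i\tau_{i,J}\in\st\F$. Hence {\em at least two} nodes have $\tau_{i,J}\notin\st\F$. Indeed, otherwise all the $\tau_{i,J}$ would lie in $\st\F$, and \eqref{eq:split} would contradict (iv).

Every message is computed from the current profile. A signal preserves (i)--(iv). When a node $i$ sends a real number $y$ and $D(J,\F\langle y\rangle)\le N-1$, the adversary replaces $\F$ by $\F\langle y\rangle$. Otherwise $D(J,\F\langle y\rangle)=N$, and the adversary descends as follows.

Choose a node $o\ne i$ with $\tau_{o,J}\notin\st\F$. Form $\F'$ by adjoining to $\F\langle y\rangle$ the $N-1$ elements $\xi_{j,J}$ with $j\ne o$. Then $D(J,\F')\le2N-1$. The field $\st\F'$ contains every $\tau_{j,J}$, including $\tau_{o,J}$, since it contains their sum. By \eqref{eq:split}, some letter $b$ has $D(Jb,\F')\le\lfloor(N-1)/2\rfloor$.

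Now apply Lemma~\ref{lem:field}(b) to $\xi_o$ over the old field $\F$, changing $\xi_{o,J}$ infinitesimally so that
\begin{align*}
S_J=-\eta\Bigl(2Nb+\sum_j\tau_{j,Jb}\Bigr).
\end{align*}
The earlier messages of node $o$ are unchanged, because their values are specified by sign conditions over $\F$. The message $y$ is unchanged, because $o\ne i$. By \eqref{eq:S}, $S_{Jb}=\sum_j(\xi_{j,Jb}-\tau_{j,Jb})$ is zero or infinitesimal. Replace $J$ by $Jb$, and replace $\F$ by the field obtained by adjoining the new value of $\xi_{o,J}$ to $\F'$. Then (i)--(iv) hold, with $D\le\lfloor(N-1)/2\rfloor+1=\lceil N/2\rceil$.

Thus each descent takes at least $N-\lceil N/2\rceil=\lfloor N/2\rfloor$ new real numbers, and the algorithm stops with $|J|<R$. Choose a node $o$ with $\tau_{o,J}\notin\st\F$. Two applications of Lemma~\ref{lem:field}(b) give profiles that differ only at $o$, produce the same complete transcript, and have $S_J=\pm4N\eta$. For this $J$, the existence of some $\eta\in(0,\frac1{4N}]$ and two such profiles is a first-order statement. By transfer it holds over $\mathbb{R}$, and by Lemma~\ref{lem:fool} the algorithm is not $R$-accurate.\hfill$\square$

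\subsection{Proof of Theorem~\ref{thm:con}}\label{ssec:con}

Fix $\eta=\frac1{4N}$. Under Assumption~\ref{asm:con}, the next message is a continuous function of the sender's parameter $\xi\in Q$. Below, a {\em set} is a compact subset of $Q$ unless stated otherwise, a {\em cover} is a finite indexed family of such sets, and $X^\delta$ is the closed $\delta$-neighborhood of $X$ in $Q$.

For $A\subset\T$, call $X$ {\em $A$-essential} if, for every continuous $\theta:Q\to[-1,1]^A$, some $\xi\in X$ has $\xi_A=\theta(\xi)$. This is the notion of a universal map \cite{Hol67}, applied to a coordinate projection. For empty $A$, it means that $X$ is nonempty. Supersets of $A$-essential sets are $A$-essential, and $Q$ is $\T$-essential by Brouwer's fixed point theorem. The first lemma is a standard argument of Lusternik--Schnirelmann type; compare \cite{Gro10, Kar14}.

\begin{lemma}\label{lem:ess}
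Let $A$ and $B$ be disjoint, and let $X$ be $(A\cup B)$-essential.

(a) For every continuous $\theta:Q\to[-1,1]^A$, the set $\{\xi\in X:\xi_A=\theta(\xi)\}$ is $B$-essential. In particular, so is $X$.

(b) If $X\subset Y\cup Z$, then $Y$ is $A$-essential or $Z$ is $B$-essential.

(c) Every continuous $\mu:X\to\mathbb{R}$ has a level set that is $A$-essential or $B$-essential.
\end{lemma}

\begin{proof}
Part~(a) follows from the definition. For (b), if $\theta$ shows that $Y$ is not $A$-essential, then the set in (a) lies in $Z$. Suppose (c) fails. A map $\theta$ with no coincidence on a level set has none on a thin slab around it. By compactness, we can cut an interval containing $\mu(X)$ into finitely many consecutive closed intervals whose preimages are neither $A$-essential nor $B$-essential. The odd-numbered preimages are disjoint, so their maps $\theta$ can be combined by the Tietze extension theorem, and their union is not $A$-essential. Likewise, the union of the even-numbered ones is not $B$-essential. This contradicts (b).
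\end{proof}

For many nodes, we need a quantitative version of essentiality. A {\em weight} is a nondecreasing function $p$ from sets to $[0,1]$ that takes finitely many values, vanishes exactly on the empty set, and satisfies $p(X^\delta)=p(X)$ for each $X$ and all sufficiently small $\delta>0$. By compactness,
\begin{align}
p(X_n)\le p(X)\text{ for large $n$, if all subsequential limits of points $\xi_n\in X_n$ lie in $X$.}\label{eq:usc}
\end{align}
The {\em $p$-load} of a cover $(U_a)$ is $\max_{\xi\in Q}\sum_{a:\,\xi\in U_a}p(U_a)$. Thickening the members of a cover by a small $\delta$ changes neither their weights nor which subfamilies intersect, so it preserves the load.

A weight $p$ is a {\em gauge} if every cover of every set $X$ has $p$-load at least $p(X)$. For a weight $p$, let $\hat p(X)$ be the least $p$-load of a cover of $X$. Then $\hat p\le p$, and $\hat p$ is a gauge. Indeed, only finitely many sums of values of $p$ are at most $1$, so the minimum exists and $\hat p$ has finite range. Thickening an optimal cover gives $\hat p(X^\delta)=\hat p(X)$. The gauge inequality follows by replacing each $U_a$ with an optimal cover of $U_a$ by subsets of $U_a$.

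\begin{lemma}\label{lem:half}
Let $p$ be a weight, let $\mu:X\to\mathbb{R}$ be continuous, and let $m=\max_yp(\mu^{-1}(y))$. Then $p(\mu^{-1}(I))\le m$ for all sufficiently short closed intervals $I$. If $p$ is a gauge, then $m\ge p(X)/2$.
\end{lemma}

\begin{proof}
If the first claim fails, a sequence of violating intervals shrinks to a point, contradicting \eqref{eq:usc}. The preimages of short consecutive intervals then form a cover of $X$ with load at most $2m$.
\end{proof}

Call a gauge {\em $A$-full} if it equals $1$ on every $A$-essential set. The next two lemmas build full gauges from the leaves of $\T$ upward. The first joins two subtrees and is the source of the factor $\frac43$.

\begin{lemma}\label{lem:join}
Let $A$ and $B$ be disjoint, let $\alpha$ be an $A$-full gauge, let $\beta$ be a $B$-full gauge, and put $\gamma=\sqrt{\alpha\beta}$. Define the weight
\begin{align}
p(X)=\begin{cases}1, & \text{if $\alpha(X)>\frac12$, $\beta(X)>\frac12$, and $\gamma(X)>\frac23$},\\ \min\{\frac12,\frac34\gamma(X)\}, & \text{otherwise}.\end{cases}\label{eq:p}
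\end{align}
Then $\hat p$ is $(A\cup B)$-full.
\end{lemma}

\begin{proof}
Suppose an $(A\cup B)$-essential set $X$ has a cover by nonempty sets $U_1,\ldots,U_n$ with $p$-load less than $1$. Write $\alpha_a=\alpha(U_a)$, and similarly $\beta_a$, $\gamma_a$, $p_a$. Number the sets so that $\alpha_a/\beta_a$ is nondecreasing. After a small thickening, there are continuous functions $\phi_a\ge0$ that vanish outside $U_a$ and satisfy $\max_a\phi_a>0$ on $X$.

For $\xi\in X$, let $I(\xi)$ be the set of indices maximizing $\phi_a(\xi)$, and $I'(\xi)$ the set of indices maximizing $2^a\phi_a(\xi)$. For all these indices, $\xi\in U_a$. If $a\in I(\xi)$ and $a'\in I'(\xi)$, then $2^{a'}\phi_{a'}(\xi)\ge2^a\phi_a(\xi)\ge2^a\phi_{a'}(\xi)>0$, so $a\le a'$. Let
\begin{align*}
O=\Bigl\{\xi\in X:\sum_{a\in I(\xi)}\alpha_a<1\Bigr\},\qquad O'=\Bigl\{\xi\in X:\sum_{a\in I'(\xi)}\beta_a<1\Bigr\}.
\end{align*}
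The conditions $a\in I(\xi)$ and $a\in I'(\xi)$ are closed, so $O$ and $O'$ are open in $X$. A compact $Y\subset O$ is covered by the sets $\{\xi\in Y:a\in I(\xi)\}\subset U_a$ with $\alpha$-load less than $1$, so $Y$ is not $A$-essential. Likewise, no compact $Z\subset O'$ is $B$-essential. If $O\cup O'=X$, we could choose such $Y$ and $Z$ with $Y\cup Z=X$, contrary to Lemma~\ref{lem:ess}(b). So some $\xi\in X$ lies in neither.

Put $P=I(\xi)$, $s=\max P$, $P'=I'(\xi)\cup\{s\}$, and $r=\sqrt{\alpha_s/\beta_s}$. Then $P\cap P'=\{s\}$. The numbering gives $\gamma_a\ge\alpha_a/r$ on $P$ and $\gamma_a\ge r\beta_a$ on $P'$. Hence
\begin{align}
\sum_{a\in P}\gamma_a\ge\frac1r,\qquad\sum_{a\in P'}\gamma_a\ge r,\qquad\sum_{a\in P\cup P'}\gamma_a\ge r+\frac1r-\gamma_s.\label{eq:three}
\end{align}
Since the load is less than $1$, every $U_a$ falls under the second case of \eqref{eq:p}. Thus $\gamma_a\le1/\sqrt2$, and so $p_a\ge\gamma_a/\sqrt2$. We reach a contradiction by showing that $\sum_{a\in P\cup P'}p_a\ge1$.

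Suppose first that $\alpha_s\le\frac12$ or $\beta_s\le\frac12$. Then $\gamma_s\le\frac1{2r}$ or $\gamma_s\le\frac r2$. In either case the last sum in \eqref{eq:three} is at least $\sqrt2$, which suffices.

Suppose instead that $\alpha_s,\beta_s>\frac12$. Then $\gamma_s\le\frac23$, and both $r$ and $1/r$ exceed $1/\sqrt2$. By \eqref{eq:three}, the sum of the $p_a$ is at least $\frac12$ on each of $P$ and $P'$. If some $a\in P\cup P'$ other than $s$ has $p_a=\frac12$, it lies outside one of these two index sets, and we are done. Otherwise $p_a=\frac34\gamma_a$ throughout $P\cup P'$, and the sum is at least $\frac34(2-\frac23)=1$.
\end{proof}

The second lemma adds one coordinate. When the word $J$ is understood, write $X|_v=\{\xi\in X:\xi_J=v\}$ for $v\in[-1,1]$.

\begin{lemma}\label{lem:add}
Let $g$ be a $B$-full gauge and let $J\notin B$. Define
\begin{align}
q(X)=\operatorname{median}\Bigl\{\min_vg(X|_v),\;\tfrac12,\;\max_vg(X|_v)\Bigr\}.\label{eq:q}
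\end{align}
Then $q$ is a weight, and $\hat q$ is $(B\cup\{J\})$-full.
\end{lemma}

\begin{proof}
If $\delta_n\to0$ and $v_n\to v$, then \eqref{eq:usc} gives $g(X^{\delta_n}|_{v_n})\le g(X|_v)$ for large $n$. So a small thickening changes neither the minimum nor the maximum in \eqref{eq:q}. The other properties of a weight are immediate.

Suppose a $(B\cup\{J\})$-essential set $X$ has a cover with $q$-load less than $1$. Call a member $U$ {\em heavy} if $q(U)\ge\frac12$, and {\em light} otherwise. A light member has $q(U)=\max_vg(U|_v)$. For each heavy member, choose $v_U$ with $g(U|_{v_U})\le q(U)$. Take $\delta>0$ so small that thickening by $\delta$ preserves the weights and the load. Then the sets $U^\delta$ with $U$ heavy are disjoint, and the light members containing any given point of such a $U^\delta$ have total weight less than $\frac12$. Define
\begin{align*}
\theta(\xi)=\sum_{U\text{ heavy}}v_U\max\{0,1-\operatorname{dist}(\xi,U)/\delta\},\qquad\Sigma=\{\xi\in X:\xi_J=\theta(\xi)\}.
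\end{align*}
By Lemma~\ref{lem:ess}(a), $\Sigma$ is $B$-essential, so $g(\Sigma)=1$.

Cut $[-1,1]$ into short consecutive closed intervals $I$, making no cut at $0$ or at any $v_U$. Cover $\Sigma$ by the sets $\Sigma\cap U$ for heavy $U$, and the sets $\Sigma\cap U\cap\{\xi_J\in I\}$ for light $U$. Each of these has $g$-weight at most $q(U)$. For heavy $U$ this holds because $\Sigma\cap U\subset U|_{v_U}$, and for light $U$ it follows from Lemma~\ref{lem:half}.

Consider $\xi\in\Sigma$. If $\xi_J$ is $0$ or one of the $v_U$, it lies in only one interval, so the new sets containing $\xi$ have total $g$-weight less than $1$. Otherwise, $\xi$ lies in no heavy member but does lie in the thickening of one. The total is then less than $2\cdot\frac12$. Hence $g(\Sigma)<1$, a contradiction.
\end{proof}

We now define gauges $g_J$ and $w_J$ recursively. If $|J|=R$, let $g_J$ equal $1$ on all nonempty sets. If $|J|<R$, let $g_J$ be the gauge $\hat p$ of Lemma~\ref{lem:join} with $\alpha=w_{J-}$ and $\beta=w_{J+}$. In both cases, let $w_J$ be the gauge $\hat q$ of Lemma~\ref{lem:add} with $g=g_J$. By induction, $g_J$ is $(\T_J\setminus\{J\})$-full and $w_J$ is $\T_J$-full. In particular, $w_\varnothing(Q)=1$. The inequalities $\hat q\le q$ and $\hat p\le p$ give the following properties, the last two for $|J|<R$:
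\begin{enumerate}\itemsep0pt
\renewcommand{\theenumi}{G\arabic{enumi}}
\item If $w_J(X)>\frac12$, then $g_J(X|_v)\ge w_J(X)$ for every $v$.
\item There is always some $v$ with $g_J(X|_v)\ge w_J(X)$.
\item If $g_J(X)>\frac12$, then $w_{J-}(X)>\frac12$ and $w_{J+}(X)>\frac12$.
\item If $g_J(X)\ge\lambda$ and $\lambda\le\frac12$, then $\sqrt{w_{J-}(X)\,w_{J+}(X)}\ge\frac43\lambda$.
\end{enumerate}

\medskip\noindent{\em The adversary.} Consider an $R$-accurate algorithm satisfying Assumption~\ref{asm:con}. The adversary maintains a word $J$ and nonempty sets $X_1,\ldots,X_N$ such that every profile in $\prod_iX_i$ produces the transcript so far, and the coordinates indexed by proper prefixes of $J$ are constant on each $X_i$. Each node is labeled either {\em free} or {\em pinned}. For a free node, every slice $X_i|_v$ is nonempty. For a pinned node, $\xi_J$ is constant on $X_i$. At least one node is free, and $S_J=0$ when all free nodes take $\xi_{i,J}=0$. Initially, $J=\varnothing$, $X_i=Q$, and all nodes are free. To {\em pin} node $i$ at $v$ is to replace $X_i$ by $X_i|_v$.

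The algorithm cannot stop in such a state while $|J|<R$. If it did, we could let one free node take $\xi_{i,J}=\pm4N\eta$ and the other free nodes take $0$, contradicting Lemma~\ref{lem:fool}.

When only one node $o$ is free, the adversary {\em descends}. It chooses a letter $b$ and makes each node $i\ne o$ either free at $Jb$, in which case we put $v_i=0$, or pinned with $\xi_{i,Jb}=v_i$. It then restricts $X_o$ to the slice
\begin{align*}
\xi_{o,J}=-\eta\Bigl(2Nb+\sum_{i\ne o}v_i\Bigr),
\end{align*}
a value of modulus at most $3N\eta<1$. If $o$ is free at $Jb$, then \eqref{eq:S} shows that all the requirements hold at $Jb$. The adversary finishes when $|J|=R$. Since the algorithm cannot stop just before the last descent, it sends at least one further message. It remains to give two strategies and to count the messages sent before the last descent.

\medskip\noindent{\em First strategy.} On arrival at $J$, every $X_i$ is $\T_J$-essential, and so every node is free by Lemma~\ref{lem:ess}(a). Choose a node $o$ other than the next sender, and pin all nodes except $o$ at $0$. The sender's set is now $(\T_{J-}\cup\T_{J+})$-essential. By Lemma~\ref{lem:ess}(c), some level set of its message is $\T_{Jb}$-essential for some $b$. Restrict the sender to that level set, and descend to $Jb$ with all nodes free. By Lemma~\ref{lem:ess}(a), every set is then $\T_{Jb}$-essential. There is one message per descent, so the cost is at least $R+1$.

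\medskip\noindent{\em Second strategy.} Each node carries a number $\lambda_i\in(0,1]$. A free node has $\lambda_i=w_J(X_i)>\frac12$; its slices are nonempty by G1. A pinned node has $\lambda_i\le\frac12$ and $g_J(X_i)\ge\lambda_i$. Initially, every $\lambda_i$ equals $1$. Let $\Lambda=\prod_i\lambda_i$.

Suppose at least two nodes are free, and let $i$ be the next sender. If $i$ is free, pin it at $0$; by G1, we then have $g_J(X_i)\ge\lambda_i$ in either case. By Lemma~\ref{lem:half}, some level set of the message has $g_J$-weight at least $\lambda_i/2$. Restrict $X_i$ to it and halve $\lambda_i$. Thus each message halves $\Lambda$.

Suppose only node $o$ is free. Multiplying the inequalities G4 over the pinned nodes shows that some letter $b$ has
\begin{align*}
\prod_{i\ne o}w_{Jb}(X_i)\ge\Bigl(\frac43\Bigr)^{N-1}\prod_{i\ne o}\lambda_i.
\end{align*}
Descend to $Jb$. For $i\ne o$, set $\lambda_i=w_{Jb}(X_i)$. If this exceeds $\frac12$, node $i$ is free. Otherwise, pin it at a value given by G2 for the word $Jb$. By G1 and G3, the slice to which $X_o$ is restricted has $w_{Jb}$-weight greater than $\frac12$. So $o$ remains free, and its new $\lambda_o$ is at least half of the old one. Thus each descent multiplies $\Lambda$ by at least $\frac12(\frac43)^{N-1}$.

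If $t$ messages precede the last descent, then
\begin{align*}
1\ge\Lambda\ge2^{-t}\Bigl(\frac12\Bigl(\frac43\Bigr)^{N-1}\Bigr)^R.
\end{align*}
Hence $t\ge((N-1)\log_2\frac43-1)R$, and the cost is at least $t+1$.\hfill$\square$

\end{document}
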